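# The Algorithmic Price of Ill-Conditioned Constraints in Matrix Rank Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—** An $n\times m$ matrix of rank $r$ has $d=r(n+m-r)$ degrees of freedom, and $d+1$ Gaussian measurements determine it under any nonsingular covariance. Xin and Wipf reported recovery at this limit even for ill-conditioned operators. We ask how much ill-conditioning an efficient algorithm can absorb there, and find that the answer depends on the shape of the matrix. Let $n\le m$, and let the measurement matrices have an unknown covariance with condition number $\kappa$. The nuclear norm then needs order $\kappa d$ measurements in the worst case. We derive a globally convergent algorithm, polynomial-time for fixed $r$ and $\kappa$, that needs only $d+O(\kappa r\sqrt{nm})$, up to a logarithmic factor in the second term. Conversely, below $\kappa r\sqrt{nm}$ measurements, a single direction of small variance hides the solution from all low-degree polynomial tests. The limit therefore survives until $\kappa$ is about $\sqrt{m/n}$ and, subject to the low-degree conjecture, no further. For square matrices it is lost once $\kappa>2$.

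## I. Introduction

Affine rank minimization is the problem

$$\min_X\ \operatorname{rank}X\quad\text{s.t.}\quad \mathcal A(X)=b, \tag{1}$$

where $X\in\mathbb R^{n\times m}$ and $\mathcal A(X)_i=\langle A_i,X\rangle$ for $i=1,\dots,p$. We assume that $b=\mathcal A(X_0)$ with $\operatorname{rank}X_0\le r<n\le m$. The natural limit for recovery is $p=d=r(n+m-r)$.

Xin and Wipf [1] found that their Bayesian algorithm, BARM, works up to this limit, and they emphasized that it continues to do so when $\mathcal A$ is ill-conditioned. Their correlated test operator $\sum_i i^{-1/2}u_iv_i^\top$, however, is an invertible $p\times p$ matrix times an iid Gaussian matrix. Its feasible set is exactly that of an iid operator. Their Lemma 2 covers a second benign case, in which the ill-conditioning comes from a change of basis that preserves rank.

This leaves the correlations that neither operation removes. We model them by

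$$A_1,\dots,A_p\ \text{ iid }\ \mathcal N(0,\Sigma),\qquad \lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa, \tag{2}$$

where $\Sigma$ is an arbitrary, unknown covariance on $\mathbb R^{n\times m}$ that may depend on $X_0$. Identifiability is unaffected. Indeed, $d+1$ iid measurements determine $X_0$ almost surely [2], [3], and (2) has the same null sets as the iid model. Any price is purely algorithmic. *How large can $\kappa$ be before the limit $p\approx d$ is out of reach of efficient algorithms?*

Section II reviews what is known, and Section III derives an algorithm. Section IV gives its guarantee and a nearly matching obstruction. Section V shows that changes of basis can be discounted from $\kappa$. The proofs are in the Appendix.

To summarize the results, fix $r$, $\kappa$ and $\alpha=m/n$, let $n\to\infty$, and write $L=\log(2\kappa\alpha)$. Throughout, $C$ and $c$ denote positive absolute constants.

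- For every covariance in (2), recovery is possible in polynomial time when $p/d\ge 1+C\kappa\sqrt{L/\alpha}$. The best previous guarantee we know of requires $p/d\ge C\kappa$, and that order cannot be improved for the nuclear norm. Sufficiently wide matrices can thus be recovered arbitrarily close to the limit, whatever the value of $\kappa$.
- For a rank-one perturbation of the identity covariance, polynomials of degree proportional to $n$ cannot reliably detect that a rank-$r$ solution exists when $p/d$ stays below $\kappa\sqrt\alpha/(1+\alpha)$. This constant is exact for the detection problem.
- Together, these bounds place the critical condition number at $\sqrt{m/n}$, up to a factor $O(\sqrt L)$.

## II. Related Work

### A. General Convex and Non-Convex Methods

For $\Sigma=I$, the nuclear norm succeeds with about $3d$ measurements [4]. Under (2) it succeeds with high probability when

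$$p\ge C\kappa r(n+m); \tag{3}$$

see [5, Section 10.3].

Non-convex methods cope with ill-conditioning by fitting more than $r$ components. The known guarantees use a search rank of order $\kappa^2r$ for hard thresholding [6] and for factorized least squares [7], and at least $\kappa r$ for greedy methods [8]. They rely on restricted isometry at the larger rank, so they do not improve on (3). The same applies to the sharp landscape results of [9]. Other recent analyses [10], [11] obtain order-optimal counts for isotropic measurements.

### B. Bayesian Methods

The recovery of matrices at the limit in [1] is an empirical finding. Its theorem on local minima concerns rank one and block-diagonal operators. Message passing has also been predicted or observed to approach the limit [12], [13], for measurement ensembles that are isotropic. None of these works gives a guarantee under (2).

### C. Analytical Considerations

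Our algorithm combines four known ideas.

- Eliminating one factor by least squares is variable projection [14].
- The short-side singular vectors of a noisy rectangular matrix can be estimated at a lower signal strength than the long-side ones [15].
- Bias-corrected quadratic statistics extract information from regressions that are too undersampled to solve [16].
- Alternating a spectral step with exhaustive search in a small subspace appears in [17].

The new point is that these give a global contraction for every unknown covariance, while never fitting more than $r$ components.

Our lower bound uses the low-degree framework [18], [19], and follows the calculation for negatively spiked Wishart matrices in [20]. Negative spikes were used to obtain hardness for sparse regression with correlated designs in [21], [22]. Here we keep the correlation between the measurements and the labels explicit, which produces the threshold as an exact function of $\kappa$.

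## III. Algorithm Derivation

### A. Basic Model

The algorithm will be invariant under a common rescaling of $\mathcal A$ and $b$, so we assume $\kappa^{-1}I\preceq\Sigma\preceq I$. We write $\|\cdot\|$ for Euclidean and operator norms. A *frame* is an $n\times r$ matrix with orthonormal columns. Put

$$q=p-rm,\qquad K=2\kappa p/q .$$

For $U\in\mathbb R^{n\times r}$, let $\mathcal A_U$ be the $p\times rm$ matrix of the map $R\mapsto\mathcal A(UR^\top)$. For a frame $U$, let $X_U$ be the least squares fit to $b$ of the form $UR^\top$. Its residual is $e_U=\Pi_Ub$, where $\Pi_U$ projects onto the orthogonal complement of the range of $\mathcal A_U$.

The analysis tracks the part of $X_0$ that the frame misses. Its size and direction are

$$\delta(U)=\|(I-UU^\top)X_0\|_F,\qquad N_U=(I-UU^\top)X_0/\delta(U).$$

Consider the normalized gradient $Y_U=\mathcal A^*(e_U/\|e_U\|)$. It is the sum of a signal, with a squared singular value of order at least $q/(\kappa r)$, and a Gaussian noise matrix $W$. Since $\|W\|^2$ can be of order $m$, asking the signal to dominate the noise leads back to (3).

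However, $WW^\top$ differs from its mean by only $O(\sqrt{nm})$. That mean is unknown, but it can be estimated from the $q$ measurements left over after the fit. This suggests the $n\times n$ matrix

$$B_U=Y_UY_U^\top-\frac1q\sum_{i,j=1}^p(\Pi_U)_{ij}A_iA_j^\top . \tag{4}$$

### B. Update Rules

The inputs are $\mathcal A$, $b$, $r$ and $\kappa$. A frame $U$ is *expanded* as follows.

1. If $e_U=0$, stop and return $X_U$.
2. Let $k=r\lceil384\kappa\rceil$. Let $\mathcal S$ be spanned by the columns of $U$ and the top $k$ eigenvectors of $B_U$. If $k+r>n$, take $\mathcal S=\mathbb R^n$.
3. Write $X_U=FV^\top$ with $V^\top V=I_r$, and put $\rho=\|e_U\|/\|\mathcal A_U\|$. Among $n\times r$ matrices with columns in $\mathcal S$, take the Frobenius ball of radius $225K^2\rho$ about $F$. Cover it by a cubic grid to within distance $\rho/(32K^2)$.
4. For each grid point, choose a frame in $\mathcal S$ whose span contains its columns. These frames are the *children* of $U$.

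An *epoch* expands the current frame recursively to depth $T=\lceil64\kappa\log(8\sqrt\kappa)\rceil$ and keeps the leaf with the smallest residual. The first epoch starts from any frame.

Each grid has dimension $O(\kappa r^2)$ and, by volume, $K^{O(\kappa r^2)}$ points. An epoch therefore solves

$$K^{O(\kappa^2r^2\log 2\kappa)} \tag{5}$$

least squares and eigenvalue problems. We count real arithmetic and treat these as polynomial-time primitives.

## IV. Properties of the Algorithm and of the Problem

Both of our negative results use the *spiked ensemble*

$$X_0=U_0V_0^\top/\sqrt r,\qquad \Sigma=I-(1-\kappa^{-1})\,x_0x_0^\top,\qquad x_0=\operatorname{vec}X_0, \tag{6}$$

where $U_0$ and $V_0$ are independent, uniformly random matrices with $r$ orthonormal columns. This covariance has condition number $\kappa$.

### A. Comparison with Nuclear Norm Minimization

**Lemma 1.** *Under (6), suppose that $p\le\min\{\kappa rm/4,\ (n-r)m/2\}$. With probability at least $1-2e^{-cp}$, some feasible matrix has smaller nuclear norm than $X_0$.*

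***Remarks:*** The product of $\kappa$ and the longer dimension in (3) is therefore a true cost of the convex method.

### B. Global Convergence Analysis

Recall that $L=\log(2\kappa m/n)$. Assume, for a sufficiently large $C$, that

$$p\ \ge\ rm+C\kappa r\big(\sqrt{nmL}+nL\big). \tag{7}$$

The next lemma holds for all frames simultaneously, so the same measurements can be reused indefinitely.

**Lemma 2.** *Under (7), with probability at least $1-e^{-rn}$, every frame $U$ satisfies the following.*

*(a) $\sqrt p/(4K)\le\sigma_{\min}(\mathcal A_U)\le\|\mathcal A_U\|\le6\sqrt p$.*

*(b) $\tfrac12\sqrt{q/\kappa}\;\delta(U)\le\|e_U\|\le2\sqrt q\;\delta(U)$.*

*(c) If $\delta(U)>0$, there is a matrix $S$ with $\|S\|_F\le1$ and $\langle S,N_U\rangle\ge1/(2\sqrt\kappa)$ such that, for every frame $Q$,*

$$\frac q4\|Q^\top S\|_F^2-\frac q{256\kappa}\ \le\ \operatorname{tr}(Q^\top B_UQ)\ \le\ 3q\|Q^\top S\|_F^2+\frac q{256\kappa}.$$

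**Lemma 3.** *On the event of Lemma 2, every frame $U$ satisfies $\|X_U-X_0\|_F\le25K\delta(U)$. If $e_U\ne0$, then some child $U'$ satisfies*

$$\delta(U')^2\le\Big(1-\frac1{32\kappa}\Big)\delta(U)^2 .$$

**Theorem 1.** *Fix any $X_0$ of rank at most $r$ and any $\Sigma$ of condition number at most $\kappa$, and assume (7). With probability at least $1-e^{-rn}$, for every initial frame and every $s\ge0$, the frame $U$ reached after $s$ epochs satisfies*

$$\|X_U-X_0\|_F\le100K^2\,2^{-s}\,\|X_0\|_F .$$

*If the algorithm stops early, it returns $X_0$.*

***Remarks:*** Neither the number of measurements nor the rate depends on the singular values of $X_0$. Condition (7) gives $K\le2\kappa+\sqrt{m/n}$, so (5) is polynomial for fixed $r$ and $\kappa$. It is a constant if $m/n$ is also fixed.

If $m/n\ge L$, the term $nL$ in (7) is at most $\sqrt{nmL}$. If $m/n<L$, then $m\le\sqrt{nmL}$, and we can use the nuclear norm and (3) instead. For every shape, therefore, polynomial-time recovery is possible from

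$$p\ \ge\ d+C\kappa r\sqrt{nmL} \tag{8}$$

measurements. This improves on (3) by a factor of order $\min\{\kappa,\sqrt{m/(nL)}\}$ whenever that quantity is large.

The residual need not decrease along the successful branch. This is why an epoch compares residuals only at its leaves, and it is how the search escapes local minima of the least squares cost.

### C. Failure Case Analysis

Let $\mathbb P$ be the law of $(A_i,b_i)_{i\le p}$ under (6). Let $\mathbb Q$ be the law under which the $A_i$ are standard Gaussian and the $b_i\sim\mathcal N(0,1/\kappa)$ are independent of them and of each other. When $p>d$, a feasible matrix of rank at most $r$ exists with probability one under $\mathbb P$, and with probability zero under $\mathbb Q$.

**Theorem 2.** *Let $h=r\sqrt{(n-r)(m-r)}$ and $0<\varepsilon<1/2$. Suppose that*

$$p+D\le(1-2\varepsilon)\kappa h,\qquad D(p+D)\le\varepsilon^2h^2 .$$

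*Then every polynomial $f$ of degree at most $D$ in the data satisfies*

$$(\mathbb E_{\mathbb P}f)^2\le2\varepsilon^{-r^2/2}\;\mathbb E_{\mathbb Q}f^2 .$$

*In particular, this holds whenever $p\le(1-3\varepsilon)\kappa h$ and $D\le\varepsilon^2h/\kappa$.*

***Remarks:*** For fixed $r$, no such polynomial shifts its mean by more than a bounded number of null standard deviations. The low-degree conjecture [18], [19] then predicts that no polynomial-time test has vanishing error. This last step is conjectural, and lattice methods are known exceptions for certain noiseless problems with discrete structure [23]. The prior in (6) is continuous.

Recovery would yield such a test. Suppose that $p-1$ measurements give an estimate $\hat X$ with error $o(\kappa^{-1/2})$. Then $\sqrt\kappa\,|b_p-\langle A_p,\hat X\rangle|\to0$ in probability under $\mathbb P$. Under $\mathbb Q$, this quantity is below $\eta$ with probability at most $\eta$.

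The constant in Theorem 2 is exact for fixed $r$, $\kappa$ and $m/n$. Up to a negligible term, $\mathcal A^*(b/\|b\|)$ equals $\|b\|X_0$ plus a standard Gaussian matrix. It has an outlying singular value once $\|b\|^2/r$ exceeds $(1+\varepsilon)\sqrt{nm}$ [24], and $\|b\|^2\approx p/\kappa$.

Subject to the conjecture, the least number $p^*$ of measurements that permits efficient recovery for all covariances in (2) thus satisfies

$$(1-o(1))\max\{d,\ \kappa r\sqrt{nm}\}\ \le\ p^*\ \le\ d+C\kappa r\sqrt{nmL}.$$

The limit $p\approx d$ is lost when $\kappa>(n+m)/\sqrt{nm}$. For square matrices this means $\kappa>2$, and there no efficient method improves on (3) by more than an absolute constant.

## V. Preconditioning Improvements

The invariance in [1, Lemma 2] suggests that changes of basis should not count toward $\kappa$. Two steps of the flip-flop iteration for the matrix normal model (see [25]) remove them.

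**Lemma 4.** *Let $A_i=\Gamma\tilde A_i\Lambda$, where $\Gamma$ and $\Lambda$ are unknown invertible matrices and the $\tilde A_i$ follow (2). From $C(n+\kappa^2m/n)$ additional measurement matrices, one can compute symmetric matrices $\hat\Gamma$ and $\hat\Lambda$ with the following property. With probability at least $1-2e^{-n}$, the covariance of $\hat\Gamma A_i\hat\Lambda$ has condition number at most $9\kappa^3$.*

***Remarks:*** Theorem 1 now recovers $\hat\Gamma^{-1}X_0\hat\Lambda^{-1}$, with $9\kappa^3$ in place of $\kappa$. The number of measurements does not depend on $\Gamma$ or $\Lambda$. A Kronecker covariance may thus be arbitrarily ill-conditioned at bounded cost, in contrast with the single small eigenvalue in (6).

## VI. Conclusion

Ill-conditioning has an algorithmic price of about $\kappa r\sqrt{nm}$ measurements, and this price is added to the degrees of freedom. Recovery at the limit, as observed in [1], therefore extends to arbitrary covariances when the matrix is wide enough. For square matrices, the low-degree bound indicates that it does not.

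Two gaps remain. The upper and lower bounds differ by a factor $O(\sqrt L)$. Also, the search (5) is exponential in a polynomial of $\kappa$ and $r$, so Theorem 1 establishes what is achievable without providing a practical method. Whether BARM itself attains (8) is open.

## Appendix

We use two standard estimates, valid for all $t>0$.

**(F1)** [26]. If $w_j\ge0$ and the $g_j$ are independent standard Gaussians, then $|\sum_jw_j(g_j^2-1)|\le2\|w\|_2\sqrt t+2\|w\|_\infty t$ with probability at least $1-2e^{-t}$.

**(F2)** [27]. For $a\le p$, all singular values of a $p\times a$ standard Gaussian matrix lie within $\sqrt a+\sqrt{2t}$ of $\sqrt p$ with probability at least $1-2e^{-t}$.

### A. Proof of Lemma 1

Let $\ell=n-r$, and let the columns of $U_1$ be an orthonormal basis for the complement of the span of $U_0$. The map $R\mapsto\mathcal A(U_1R^\top)$ is a $p\times\ell m$ standard Gaussian matrix $G$, independent of $b$. The minimum-norm solution $R$ satisfies

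$$\|R\|_F^2=b^\top(GG^\top)^{-1}b=\|b\|^2/Z,\qquad Z\sim\chi^2_{\ell m-p+1}.$$

By (F1), with the stated probability, $\|b\|^2\le5p/(4\kappa)$ and $Z\ge3\ell m/8$. Hence

$$\|U_1R^\top\|_*^2\le\ell\|R\|_F^2\le\frac{10p}{3\kappa m}<r=\|X_0\|_*^2.\qquad\blacksquare$$

### B. Proof of Lemma 2

Fix an $r$-dimensional subspace of $\mathbb R^m$ containing the rows of $X_0$. Call $(U,N)$ *admissible* if $U$ is a frame, $\|N\|_F=1$, $U^\top N=0$, and the rows of $N$ lie in this subspace. Every frame belongs to an admissible pair because $r<n$. For such a pair and a frame $Q$, define

$$y=\Pi_U\mathcal A(N),\qquad\mu=y/\|y\|,\qquad \Phi=\|\mathcal A_Q^\top\mu\|^2-q^{-1}\|\Pi_U\mathcal A_Q\|_F^2 .$$

When $N=N_U$, we have $e_U=\delta(U)y$ and $\Phi=\operatorname{tr}(Q^\top B_UQ)$. When $\delta(U)=0$, part (b) is trivial.

Put $\zeta=c_0K^{-3}$ and $t=C_0rnL$. We choose $c_0$ small, then $C_0$ large, and then the constant in (7) large. Condition (7) gives $\log K\le2L$ and

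$$q\ge16t\ge8,\qquad 32pt\le q^2,\qquad 4\sqrt{rmt}+12t\le\frac q{512\kappa}. \tag{9}$$

**Step 1: an upper bound on the operator.** For a fixed $Q\in\mathbb R^{n\times r}$ with $\|Q\|\le1$, the rows of $\mathcal A_Q$ are independent Gaussians with covariance at most $I$. By (F2), $\|\mathcal A_Q\|\le3\sqrt p$ except with probability $2e^{-t}$. Apply this on a $1/2$-net of the operator-norm unit ball, of size at most $5^{rn}$. Since $\mathcal A_Q$ is linear in $Q$,

$$\|\mathcal A_Q\|\le6\sqrt p\,\|Q\|\quad\text{for all }Q\in\mathbb R^{n\times r}. \tag{10}$$

In particular, $\|\mathcal A(Z)\|\le6\sqrt p\,\|Z\|_F$ whenever $\operatorname{rank}Z\le r$.

**Step 2: a fixed triple $(U,N,Q)$.** The rows of $\mathcal A_U$ have covariance at least $I/\kappa$, and $\sqrt p-\sqrt{rm}\ge q/(2\sqrt p)$. By (F2) and (9), except with probability $2e^{-t}$,

$$\sigma_{\min}(\mathcal A_U)\ge\frac q{4\sqrt{\kappa p}}\ge\frac{\sqrt p}{2K}. \tag{11}$$

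Gaussian regression gives $A_i=\mathcal M(U^\top A_i)+A_i'$, where $\mathcal M$ is a fixed linear map and $A_i'$ is independent of $U^\top A_i$. The matrix $A_i'$ lies in $\{Z:U^\top Z=0\}$. Its covariance $\Sigma'$ on that space is the inverse of the compression of $\Sigma^{-1}$ to it, so its spectrum lies in $[1/\kappa,1]$.

Condition on $\mathcal A_U$. Choose an orthonormal basis $\omega_1,\dots,\omega_q$ of the range of $\Pi_U$, and put $H_l=\mathcal A^*(\omega_l)$. Since $\sum_i\omega_{li}U^\top A_i=0$, the regression terms cancel. Thus $H_1,\dots,H_q$ are independent $\mathcal N(0,\Sigma')$ matrices. Define

$$\tau^2=\langle N,\Sigma'N\rangle\in[1/\kappa,1],\qquad S=\Sigma'N/\tau .$$

Then $\|S\|_F\le1$ and $\langle S,N\rangle=\tau$.

The variables $g_l=\langle H_l,N\rangle/\tau$ are standard Gaussian. The matrices $H_l-g_lS$ are iid centered Gaussians, independent of $g$, with covariance at most $I$. Since $y=\tau\sum_lg_l\omega_l$,

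$$\|y\|=\tau\|g\|,\qquad\mathcal A^*(\mu)=\|g\|S+W,$$

where $W$ has the law of $H_1-g_1S$.

Put $a=\|Q^\top S\|_F$, and note that $\mathbb E\|Q^\top H_l\|_F^2=a^2+\mathbb E\|Q^\top W\|_F^2$. Therefore

$$\Phi=(\|g\|^2-1)a^2+2\|g\|\,\langle Q^\top S,Q^\top W\rangle+E_1-E_2,$$

where $E_1$ and $E_2$ are the deviations of $\|Q^\top W\|_F^2$ and $q^{-1}\sum_l\|Q^\top H_l\|_F^2$ from their means.

By (F1) and the Gaussian tail bound, except with probability $8e^{-t}$,

$$\frac q2\le\|g\|^2\le2q,\qquad|\langle Q^\top S,Q^\top W\rangle|\le a\sqrt{2t},\qquad|E_1|,|E_2|\le2\sqrt{rmt}+2t .$$

The cross term in $\Phi$ is then at most $\|g\|^2a^2/4+8t$ in absolute value. Using (9), we obtain

$$\sqrt{\frac q{2\kappa}}\le\|y\|\le\sqrt{2q},\qquad \frac{qa^2}4-\frac q{512\kappa}\le\Phi\le3qa^2+\frac q{512\kappa}. \tag{12}$$

**Step 3: all triples.** Take a $\zeta$-net of the admissible pairs in the metric $\max\{\|U-\bar U\|,\|N-\bar N\|_F\}$, and a $\zeta$-net of the frames $Q$ in operator norm. Their sizes are at most $(3/\zeta)^{2rn}$ and $(3/\zeta)^{rn}$. Since $\log(3/\zeta)=O(L)$, a large $C_0$ ensures that, with probability at least $1-e^{-rn}$, (10) holds and (11)–(12) hold at all net points.

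Let $(U,N,Q)$ be arbitrary, and mark quantities at its net neighbors with a bar. By (10), $\|\mathcal A_U-\mathcal A_{\bar U}\|\le6\sqrt p\,\zeta$. Together with (11), this proves (a).

The projectors $\Pi_U$ and $\Pi_{\bar U}$ have equal rank, so

$$\|\Pi_U-\Pi_{\bar U}\|=\|\Pi_U(I-\Pi_{\bar U})\|=\|\Pi_U(\mathcal A_{\bar U}-\mathcal A_U)\mathcal A_{\bar U}^\dagger\|\le12K\zeta .$$

The matrices $N$, $\bar N$ and $N-\bar N$ all have rank at most $r$. By (10),

$$\|y-\bar y\|\le75K\zeta\sqrt p=75K^{3/2}\zeta\sqrt{q/(2\kappa)} .$$

For small $c_0$ this proves (b). It also gives $\|\mu-\bar\mu\|\le150K^{3/2}\zeta$.

Both $\|\mathcal A_Q^\top\mu\|$ and $q^{-1/2}\|\Pi_U\mathcal A_Q\|_F$ are at most $6\sqrt p$. Each differs from its barred version by at most $CK^{3/2}\zeta\sqrt p$. For the second quantity, this uses the fact that $\Pi_U\mathcal A_Q-\Pi_{\bar U}\mathcal A_{\bar Q}$ has rank at most $2q$. Consequently,

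$$|\Phi-\bar\Phi|\le CK^{3/2}\zeta p\le Cc_0\,q/\kappa .$$

Take $S=\bar S$, which does not depend on $Q$. Then $\langle S,N\rangle\ge\kappa^{-1/2}-\zeta$, and $\|Q^\top S\|_F^2$ differs from $\|\bar Q^\top S\|_F^2$ by at most $2\zeta$. Part (c) follows from (12) for small $c_0$. $\blacksquare$

### C. Proof of Lemma 3 and Theorem 1

Write $\delta=\delta(U)$ and $N=N_U$. The matrix $X_U-UU^\top X_0$ is the least squares fit to $\mathcal A((I-UU^\top)X_0)$. By part (a), its norm is at most $24K\delta$. Hence $\|X_U-X_0\|_F\le25K\delta$. By part (b), $e_U=0$ therefore forces $X_U=X_0$. Assume from now on that $e_U\ne0$.

**The subspace $\mathcal S$ captures part of the error.** We claim that

$$\|(I-P_{\mathcal S})X_0\|_F^2\le\Big(1-\frac1{16\kappa}\Big)\delta^2, \tag{13}$$

where $P_{\mathcal S}$ projects onto $\mathcal S$. This is trivial if $\mathcal S=\mathbb R^n$.

Otherwise, group the top $k$ eigenvectors of $B_U$ into $J=\lceil384\kappa\rceil$ frames $Q_1,\dots,Q_J$, and let $P$ project onto their span. Choose a frame $Q$ with $PQ=0$ whose span contains the columns of $(I-P)N$. The ordering of the eigenvalues and part (c) give

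$$\operatorname{tr}(Q^\top B_UQ)\le\frac1J\sum_{j=1}^J\operatorname{tr}(Q_j^\top B_UQ_j)\le\frac{3q}J+\frac q{256\kappa}.$$

The lower bound in (c) then yields $\|Q^\top S\|_F^2\le1/(16\kappa)$. Thus

$$\frac1{2\sqrt\kappa}\le\langle S,PN\rangle+\langle S,(I-P)N\rangle\le\|PN\|_F+\frac1{4\sqrt\kappa},$$

so $\|PN\|_F^2\ge1/(16\kappa)$. Since $\mathcal S$ contains the ranges of $U$ and $P$, (13) follows.

**The grid contains a good frame.** Write $P_{\mathcal S}X_0=F_1V_1^\top$ with $V_1^\top V_1=I_r$. Rotate both factors so that $\langle F,F_1\rangle=\|F^\top F_1\|_*$. Since $\|V_1^\top V\|\le1$, we have $\langle FV^\top,F_1V_1^\top\rangle\le\langle F,F_1\rangle$. Therefore

$$\|F_1-F\|_F\le\|P_{\mathcal S}X_0-X_U\|_F\le\|X_0-X_U\|_F\le25K\delta .$$

Parts (a) and (b) give $\delta/(9K)\le\rho\le8K\delta$. So $F_1$ lies in the ball that is searched, and some grid point is within $\delta/(4K)$ of it. The corresponding child $U'$ satisfies

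$$\delta(U')^2=\|(I-P_{\mathcal S})X_0\|_F^2+\|(I-U'U'^\top)F_1\|_F^2\le\Big(1-\frac1{16\kappa}+\frac1{16K^2}\Big)\delta^2 .$$

As $K\ge2\kappa$, this proves Lemma 3.

**Each epoch halves the residual.** By Lemma 3 and the choice of $T$, some leaf $U''$ has $\delta(U'')\le\delta(U)/(8\sqrt\kappa)$. Part (b) gives $\|e_{U''}\|\le\|e_U\|/2$, and the selected leaf does at least as well.

The initial residual is at most $2\sqrt q\,\|X_0\|_F$. After $s$ epochs, part (b) therefore gives $\delta(U)\le4\sqrt\kappa\,2^{-s}\|X_0\|_F$. The first claim of Lemma 3 completes the proof of Theorem 1. $\blacksquare$

### D. Proof of Theorem 2

Put $v=1/\kappa$. The vectors $(\operatorname{vec}A_i,\sqrt\kappa\,b_i)$ are standard Gaussian under $\mathbb Q$. Under $\mathbb P$, given $X_0=X$, they are independent centered Gaussians with covariance $I+\Delta_X$, where

$$\Delta_X=[x\ \ e]\,M\,[x\ \ e]^\top,\qquad M=\begin{pmatrix}v-1&\sqrt v\\ \sqrt v&0\end{pmatrix}.$$

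Here $x=(\operatorname{vec}X,0)$, and $e$ is the last coordinate vector.

Let $\{H_\beta\}$ be the orthonormal Hermite basis for $\mathbb Q$. By Cauchy–Schwarz, it suffices to bound

$$\mathcal V=\sum_{|\beta|\le D}(\mathbb E_{\mathbb P}H_\beta)^2=\mathbb E_{X,X'}\sum_{|\beta|\le D}\mathbb E_{\Delta_X}[H_\beta]\;\mathbb E_{\Delta_{X'}}[H_\beta],$$

where $X$ and $X'$ are independent draws from (6).

**Step 1: an exact formula.** For $\xi\sim\mathcal N(0,I+\Delta)$, we have $\mathbb E\,e^{\langle w,\xi\rangle-\|w\|^2/2}=e^{w^\top\Delta w/2}$. Hence $\mathbb E_\Delta H_\beta$ vanishes for odd $|\beta|$. For even $|\beta|$, it is a homogeneous polynomial of degree $|\beta|/2$ in $\Delta$.

For small $\Delta$ and $\Delta'$, Parseval's identity and a Gaussian integral give

$$\sum_\beta\mathbb E_\Delta[H_\beta]\,\mathbb E_{\Delta'}[H_\beta]=\det(I-\Delta\Delta')^{-p/2}.$$

The terms with $|\beta|=2i$ therefore sum to the coefficient of $z^i$ in $\det(I-z\Delta\Delta')^{-p/2}$. This is a polynomial identity, so it also holds for our singular covariances.

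With $s=\langle X,X'\rangle$,

$$\det(I-z\Delta_X\Delta_{X'})=\det\big(I_2-z(M\operatorname{diag}(s,1))^2\big)=(1-zvs)^2-z(1-v)^2s^2 .$$

Two binomial expansions now give

$$\mathcal V=\sum_{j+l\le D/2}\binom{p/2+j-1}{j}\binom{p+2j+l-1}{l}(1-v)^{2j}v^l\;\mathbb E\,s^{2j+l}.$$

The law of $s$ is symmetric, so all its moments are nonnegative. Put $\bar p=p+D$ and $\lambda=\bar pv$. The two binomial coefficients are at most $(\bar p/2)^j/j!$ and $\bar p^{\,l}/l!$. Hence

$$\mathcal V\le\sum_{j\le D/2}\frac{(\bar p/2)^j}{j!}\,\mathbb E\big[s^{2j}e^{\lambda s}\big].$$

Let $\theta=\varepsilon h$. The expansion of $\mathbb E\,e^{(\lambda+\theta)s}$ in powers of $\theta$ has nonnegative terms, so

$$\mathbb E[s^{2j}e^{\lambda s}]\le(2j)!\,\theta^{-2j}\,\mathbb E\,e^{(\lambda+\theta)s}.$$

Using $(2j)!/j!\le D^j$ and $D\bar p\le\theta^2$, we conclude that

$$\mathcal V\le2\,\mathbb E\,e^{(\lambda+\theta)s},\qquad\lambda+\theta\le(1-\varepsilon)h. \tag{14}$$

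**Step 2: the overlap.** Write $X=UV^\top/\sqrt r$ and $X'=U'V'^\top/\sqrt r$, so that $rs=\langle U'^\top U,V'^\top V\rangle$. Condition on $U'$ and $V'$. Realize $U$ and $V$ as the polar factors of independent standard Gaussian matrices $G_1\in\mathbb R^{n\times r}$ and $G_2\in\mathbb R^{m\times r}$.

By rotational invariance, $\mathbb E[G_1\mid U]=\gamma_nU$, where $r\gamma_n=\mathbb E\|G_1\|_*$. The nuclear norm is at least the trace of the triangular factor in the QR decomposition. The diagonal entries of that factor have laws $\chi_n,\dots,\chi_{n-r+1}$, and $\mathbb E\chi_a\ge\sqrt{a-1}$. Thus $\gamma_n\ge\sqrt{n-r}$, and likewise $\gamma_m\ge\sqrt{m-r}$.

The variable $\Xi=\langle U'^\top G_1,V'^\top G_2\rangle$ is a sum of $r^2$ independent products of two independent standard Gaussians. It satisfies $\mathbb E[\Xi\mid U,V]=r\gamma_n\gamma_m\,s$. By Jensen's inequality, for $0\le u<h$,

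$$\mathbb E\,e^{us}\le\mathbb E\,e^{u\Xi/(r\gamma_n\gamma_m)}\le(1-u^2/h^2)^{-r^2/2}.$$

Substituting this into (14) gives $\mathcal V\le2\varepsilon^{-r^2/2}$. $\blacksquare$

### E. Proof of Lemma 4

Let $Z_1,\dots,Z_\ell$ be iid centered Gaussian matrices with $a$ rows. Suppose that, for every $x\ne0$, the covariance of $Z_1^\top x$ is nonzero and has trace at least $\phi$ times its norm. If $\ell\phi\ge Ca$, then with probability at least $1-e^{-a}$,

$$\tfrac12\,\mathbb EZ_1Z_1^\top\preceq\frac1\ell\sum_iZ_iZ_i^\top\preceq\tfrac32\,\mathbb EZ_1Z_1^\top . \tag{15}$$

To see this, whiten so that the expectation is $I$. At a unit vector, the empirical quadratic form is a weighted sum of squared Gaussians. The weights sum to one and are at most $1/(\ell\phi)$. Now apply (F1) with $t=4a$ on a $1/4$-net of size $9^a$.

Normalize the covariance of $\tilde A_i$ to have spectrum in $[1/\kappa,1]$. Then $\mathbb EA_iA_i^\top$ lies between $\kappa^{-1}$ and $1$ times $\|\Lambda\|_F^2\,\Gamma\Gamma^\top$. Apply (15) to $Cn$ of the additional matrices with $\phi=1$, and let $\hat\Gamma$ be the inverse square root of the empirical average. The squared singular values of $\hat\Gamma\Gamma$ then have ratio at most $3\kappa$.

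On the remaining additional matrices, take $Z_i=(\hat\Gamma A_i)^\top$. For $x\neq0$, the vector $Z_i^\top x=\hat\Gamma\Gamma\tilde A_i\Lambda x$ lies in $\mathbb R^n$ and has a covariance of condition number at most $3\kappa^2$. So (15) applies with $a=m$ and $\phi=n/(3\kappa^2)$.

Let $\hat\Lambda$ be the inverse square root of this second average. By the same argument, the squared singular values of $\Lambda\hat\Lambda$ have ratio at most $3\kappa$. The covariance of $(\hat\Gamma\Gamma)\tilde A_i(\Lambda\hat\Lambda)$ therefore has condition number at most $3\kappa\cdot\kappa\cdot3\kappa$. $\blacksquare$

## References

[1] B. Xin and D. Wipf, "Exploring algorithmic limits of matrix rank minimization under affine constraints," arXiv:1406.2504.

[2] Y. C. Eldar, D. Needell, and Y. Plan, "Unicity conditions for low-rank matrix recovery," arXiv:1103.5479.

[3] Y. Rong, Y. Wang, and Z. Xu, "Almost everywhere injectivity conditions for the matrix recovery problem," arXiv:1707.09112.

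[4] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, 2012.

[5] M. J. Wainwright, *High-Dimensional Statistics*. Cambridge University Press, 2019.

[6] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," *NIPS*, 2014.

[7] R. Y. Zhang, "Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime," arXiv:2104.10790.

[8] K. Axiotis and M. Sviridenko, "Local search algorithms for rank-constrained convex optimization," *ICLR*, 2021.

[9] A. D. McRae and R. Y. Zhang, "Sharp recovery and landscape guarantees for the nonconvex matrix LASSO," arXiv:2604.19381.

[10] X. Wu, J.-F. Cai, Z. Xu, and Z. Yang, "Rank-optimal sample complexity of Riemannian Gauss-Newton for low-rank matrix recovery," arXiv:2611.01542.

[11] A. D. McRae, "Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements," arXiv:2609.06146.

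[12] C. Schülke, P. Schniter, and L. Zdeborová, "Phase diagram of matrix compressed sensing," *Phys. Rev. E*, 2016.

[13] E. Romanov and M. Gavish, "Near-optimal matrix recovery from random linear measurements," *PNAS*, 2018.

[14] G. Golub and V. Pereyra, "The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate," *SIAM J. Numer. Anal.*, 1973.

[15] T. T. Cai and A. Zhang, "Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics," *Ann. Statist.*, 2018.

[16] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," *NeurIPS*, 2018.

[17] S. Chen, A. Klivans, and R. Meka, "Learning deep ReLU networks is fixed-parameter tractable," *FOCS*, 2021.

[18] S. Hopkins, *Statistical Inference and the Sum of Squares Method*. Ph.D. thesis, Cornell University, 2018.

[19] D. Kunisky, A. Wein, and A. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636.

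[20] A. Bandeira, D. Kunisky, and A. Wein, "Computational hardness of certifying bounds on constrained PCA problems," *ITCS*, 2020.

[21] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," *COLT*, 2024.

[22] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," *COLT*, 2024.

[23] I. Zadik, M. J. Song, A. Wein, and J. Bruna, "Lattice-based methods surpass sum-of-squares in clustering," *COLT*, 2022.

[24] F. Benaych-Georges and R. R. Nadakuditi, "The singular values and vectors of low rank perturbations of large rectangular random matrices," *J. Multivariate Anal.*, 2012.

[25] C. Franks, R. Oliveira, A. Ramachandran, and M. Walter, "Near optimal sample complexity for matrix and tensor normal models via geodesic convexity," arXiv:2110.07583.

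[26] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

[27] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
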